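# Tight Bounds for Hedonic Games on Planar and Near-Planar Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hanaka, Kiya, Maei and Ono showed that a maximum egalitarian partition of an additively separable hedonic game with polynomial weights can be found in time $2^{O(\sqrt n\log n)}$ on near-planar graphs. We determine how far this can be improved under the Exponential Time Hypothesis (ETH). Let $W$ be the maximum weighted degree. For every regularly growing bound $2^{11}\le W\le 2^n$, the optimal running time is $2^{\Theta(\sqrt{n\log W})}$. The algorithm works whenever a fixed minor is excluded, and the lower bound holds for symmetric games on planar graphs. Under ETH, we also show that both factors of their $(\mathrm{tw}\,W)^{O(\mathrm{tw})}$ bound are necessary. Finding an envy-free partition of maximum welfare is harder. Under ETH, it needs time $2^{\Omega(n)}$ on cactus graphs with polynomial weights, which is tight, and time $2^{\Omega(n/\log^3 n)}$ on planar graphs with weights of absolute value at most 8.

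## 1 Introduction

This paper asks how much time is needed to find optimal coalition structures on planar and near-planar graphs.

In an *additively separable hedonic game* (ASHG), the agents are the vertices of an edge-weighted graph, and they are to be divided into coalitions. The utility of an agent is the total weight of its edges to its own coalition. Three objectives are common. A *maximum utilitarian* partition maximizes the sum of the utilities, and a *maximum egalitarian* partition maximizes the smallest utility. A *maximum envy-free* partition maximizes the sum subject to the condition that no agent would rather have the place of another.

Hanaka, Kiya, Maei and Ono [8] studied these objectives on sparse graphs. They solved Max Egalitarian in time $(\mathrm{tw}\,W)^{O(\mathrm{tw})}n$, where $\mathrm{tw}$ is the treewidth and $W$ is the maximum weighted degree. On $p$-apex graphs, they obtained time $2^{O(\sqrt n\log n)}$ for Max Utilitarian and, with polynomial weights, for Max Egalitarian. For symmetric Max Envy-free, they gave a linear-time algorithm on trees and proved weak NP-hardness at treewidth 2.

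Many planar problems have complexity $2^{\Theta(\sqrt n)}$ under ETH, so these results raise two questions. Can the logarithm be removed from the exponent? Does Max Envy-free have comparable algorithms when the weights are small?

### 1.1 Our contribution

Table 1 lists the results.

**Table 1.** Bounds on running time. The algorithms of this paper are for graphs that exclude a fixed minor. All lower bounds assume ETH and hold for symmetric games. Here $\mathrm{pw}$ is the pathwidth, $\Delta$ is the maximum degree, and $c$ is an absolute constant.

| Concept | Algorithm | Impossible running time |
|---|---|---|
| Max Utilitarian | $2^{O(\sqrt n)}$ [Prop. 4] | $2^{o(\sqrt n)}$ (3-apex), from [8] |
| Max Egalitarian | $2^{O(\sqrt{n\log W})}$ [Th. 4] | $2^{o(\sqrt{n\log W})}$ (planar, $2^{11}\le W\le 2^n$) [Th. 1] |
| | $(\mathrm{tw}\,W)^{O(\mathrm{tw})}n$ [8] | $W^{o(\mathrm{pw})}n^{f(\mathrm{pw})}$ (planar) [Th. 2] |
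| | | $\mathrm{pw}^{o(\mathrm{pw})}n^{O(1)}$ (general graphs, $W=O(1)$) [Th. 3] |
| Max Envy-free | $2^{O(n)}$ [Th. 7] | $2^{o(n)}$ (cactus, $W=n^{O(1)}$) [Th. 5] |
| | $2^{O(\sqrt{n\Delta}\log n)}$ [Th. 7] | $2^{o(\sqrt{nW/\log^3W})}$ (planar, $c\le W\le n/\log^3n$) [Th. 6] |

Our main result is the tight bound for Max Egalitarian. With polynomial weights the optimal exponent is $\sqrt{n\log n}$, so a factor $\sqrt{\log n}$ can be saved over [8], and no more. As $W$ grows, the exponent passes from $\sqrt n$ to $n$. The reduction lets $L$ wires cross $L$ other wires with $O(L)$ agents rather than $L^2$, at the price of weights $2^{O(L)}$.

The second question has a negative answer. Max Envy-free is strongly NP-hard on cactus graphs, and under ETH it has no subexponential algorithm there. For symmetric planar games, where $\Delta\le W$, Theorems 6 and 7 show that the optimal exponent is $\sqrt{nW}$ in the stated range, up to a factor polylogarithmic in $n$. We do not close this last gap.

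### 1.2 Related work

Aziz, Brandt and Seedig [2] studied welfare and envy-freeness in ASHGs on general graphs. Hanaka and Lampis [9] proved tight ETH bounds for Nash stability in terms of treewidth and degree. We use two ideas that appear in their reductions: coalitions that run through the whole graph, and an outside agent that constrains all coalitions at once.

The strongest earlier hardness result that we know for Max Egalitarian on tree-like graphs is due to Bodlaender, Hanaka and Otachi [3]. For directed games with unary weights, they prove XNLP-completeness for pathwidth and XALP-completeness for treewidth. Our arc agents play the role of their item agents.

Jansen et al. [12] exclude time $f(\mathrm{pw})n^{o(\mathrm{pw})}$ for planar All-or-Nothing Flow under ETH. Following [5], they replace a crossing of two arcs of different capacities by a node. Our main reduction also passes through such flows. What is new is that the number of arcs and the capacities are controlled together, which a tight bound in $n$ and $W$ requires.

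Separators with vertex costs go back to Djidjev [6], and weighted treewidth of minor-free graphs is studied in [16]. We claim no novelty for Propositions 1–4.

## 2 Preliminaries

For a graph $G=(V,E)$, let $n=|V|$ and $m=|E|$. We write $N(X)$ and $N[X]$ for open and closed neighbourhoods, and $d(v)$ for the degree. Logarithms have base 2. Running times omit factors polynomial in the input length.

### 2.1 Hedonic game

An ASHG assigns an integer $w_{uv}$ to each ordered pair of distinct agents. It is *symmetric* if $w_{uv}=w_{vu}$ always holds. Its graph joins $u$ and $v$ when $w_{uv}$ or $w_{vu}$ is nonzero. We put $w(u,C)=\sum_{v\in C\setminus\{u\}}w_{uv}$ and
$$W=\max\Big\{2,\ \max_u\sum_v|w_{uv}|\Big\}.$$

In a partition, $C_u$ denotes the coalition of $u$, and the *utility* of $u$ is $w(u,C_u)$. The *welfare* is the sum of all utilities. Agent $u$ *envies* an agent $v\notin C_u$ if $w(u,C_v\setminus\{v\})>w(u,C_u)$. A partition without envy is *envy-free*.

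### 2.2 Graph classes

A graph is *$p$-apex* if deleting at most $p$ vertices makes it planar. It is a *cactus graph* if every edge lies on at most one cycle. Cactus graphs are planar and have treewidth at most 2.

A class is *minor-free* if its graphs exclude a fixed $K_h$ as a minor. The $p$-apex graphs for fixed $p$ are an example. Graphs with no $K_h$ minor have $O(n)$ edges [15], so they are $q$-colourable for a constant $q=q(h)$.

**Proposition 1.** *If $G$ has no $K_h$ minor, then for every partition there is one with at most $q$ coalitions that gives each agent the same utility.*

*Proof.* Split each coalition into its connected components and contract them. Properly colour the resulting minor with $q$ colours, and use the colour classes as coalitions. The set of edges inside coalitions does not change. ∎

### 2.3 Graph parameters and complexity

See [4] for treewidth, pathwidth, nice tree decompositions and ETH. We call a function $\omega:\mathbb N\to\mathbb N$ *regular* if it is computable in time $n^{O(1)}$ and $\omega(n)/2\le\omega(n+1)\le2\omega(n)$ for all large $n$.

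The next proof is a weighted form of the argument of Alon, Seymour and Thomas [1], with a minimality step from [10].

**Proposition 2.** *Let $h\ge3$ be fixed, and let $G$ have no $K_h$ minor. Given costs $c:V\to\{1,\dots,n\}$, put $S=\lceil(\sum_vc(v)^2)^{1/2}\rceil$. A tree decomposition in which every bag has cost at most $h^2S$ can be computed in polynomial time.*

*Proof.* A recursive call receives a connected set $C$ and disjoint, connected, pairwise adjacent sets $B_1,\dots,B_j\subseteq V\setminus C$. Each $B_i$ is adjacent to $C$, together they cover $N(C)$, and $c(B_i\cap N(C))\le hS$. Thus $j\le h-2$.

The call chooses a nonempty $Z\subseteq C$ of cost at most $hS$ and creates the bag $N(C)\cup Z$. It then recurses on each component $C'$ of $G[C\setminus Z]$, dropping the sets $B_i$ that are not adjacent to $C'$. We start with the components of $G$ and $j=0$, where we take a single vertex as $Z$ and put $B_1=Z$.

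For $j\ge1$, let $A_i=C\cap N(B_i)$. Take $j$ copies of $G[C]$, and join the $i$th and $(i+1)$st copies of each vertex of $A_{i+1}$. Let $D(x)$ be the least total vertex cost of a path from the first copy of $A_1$ to $x$. If $D(x)\le hS$ for some $x$ in the last copy, the path projects to a connected set $Z$ that meets every $A_i$. We put $B_{j+1}=Z$.

Otherwise, for each $t\in\{1,\dots,hS\}$, the set $\{x:D(x)-c(x)<t\le D(x)\}$ meets every path from the first copy of $A_1$ to the last copy of $C$. Each $x$ lies in at most $c(x)$ of these sets, so one of them has cost at most $jS^2/(hS)\le S$. For its projection $Z$, no component of $G[C\setminus Z]$ meets all the $A_i$. Shrink $Z$ to a minimal set with this property.

Suppose that a component $C'$ misses $A_i$. By minimality, each $z\in Z$ lies in $A_i$ or is adjacent to a component that meets $A_i$. Every component of $G[C\setminus C']$ contains a vertex of $Z$, and hence meets $A_i$. Therefore $B_i\cup(C\setminus C')$ is connected, and it meets $N(C')$ only in $Z$. It replaces $B_i$ in the call for $C'$. The sets $Z$ are disjoint, so there are at most $n$ calls. ∎

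### 2.4 Problem list

- **Exact Cover.** The input is a set $U$ and a family $\mathcal S$ of sets of one to three elements, with each element in one to three sets. Decide whether a subfamily partitions $U$. The *size* of the instance is $M=|U|+|\mathcal S|$.
- **$k\times k$ Permutation Clique.** Given a graph on $[k]\times[k]$, decide whether it has a clique $\{(i,\pi(i)):i\in[k]\}$ for some permutation $\pi$. Under ETH, this cannot be done in time $2^{o(k\log k)}$ [14].

**Proposition 3.** *Under ETH, there is $\varepsilon>0$ such that Exact Cover cannot be solved in time $O(2^{\varepsilon M})$.*

*Proof.* By the sparsification lemma [11], it suffices to give a reduction from 3-SAT whose output size is linear in the formula length. After replacing each variable by a cycle of equivalent copies, every literal occurs at most twice.

The elements are the variables, the clauses and the occurrences of literals. Each literal gives a set consisting of its variable and its occurrences. Each occurrence $o$ in a clause $C$ gives the sets $\{o\}$ and $\{o,C\}$. A choice of one literal set per variable extends to an exact cover exactly when making the chosen literals false satisfies the formula. ∎

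## 3 Max Utilitarian

For this objective the logarithm can be removed entirely. We record this for comparison.

**Proposition 4.** *Max Utilitarian can be solved in time $2^{O(\sqrt n)}$ on every minor-free class. Under ETH, it cannot be solved in time $2^{o(\sqrt n)}$ for symmetric games on 3-apex graphs.*

*Proof.* By Propositions 1 and 2, it suffices to optimize over $q$-colourings, not necessarily proper, on a tree decomposition of width $O(\sqrt n)$. For the lower bound, the reduction in [8, Theorem 2] adds only three vertices to an instance of planar 3-Colouring. That problem has no $2^{o(\sqrt n)}$-time algorithm under ETH [4, Chapter 14]. ∎

## 4 Max Egalitarian

It is convenient to give each agent $v$ its own integer *demand* $\rho(v)$. A partition is *feasible* if every utility is at least the corresponding demand.

Demands can be removed by a variant of the gadget in [8, Theorem 5]. Choose a positive integer $t$ larger than all demands, and attach to each $v$ a path $v,v',v''$ with weights $t-\rho(v)$ and $t$. Putting $v'$ and $v''$ with $v$ turns a feasible partition into one with minimum utility at least $t$. Conversely, deleting the new agents from any partition with minimum utility at least $t$ leaves a feasible partition.

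**Lemma 1.** *Let an Exact Cover instance of size $M$ and an integer $L\ge1$ be given, and put $k=\lceil M/L\rceil$. In time polynomial in $M+L$, one can construct a symmetric ASHG and an integer $t$ such that:*

1. *the graph is planar, has at most $54Lk^2$ vertices, and has pathwidth at most $3k+2$;*
2. *$W\le2^{5L+6}$;*
3. *minimum utility at least $t$ is attainable if and only if an exact cover exists.*

*Proof.* We first build a flow network and then turn it into a game.

**The equations.** Pad the element–set incidence matrix with zeros to a $kL\times kL$ matrix $A$. Let $b$ be the indicator vector of the original rows. Exact covers correspond to 0/1 solutions of $Ax=b$. Put
$$B=\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad b'=\begin{pmatrix}b\\A\mathbf 1-b\end{pmatrix}.$$
If $Ax=b$, then $z=(x,\mathbf 1-x)$ solves $Bz=b'$. Conversely, the first half of a solution $z$ solves $Ax=b$. Every row and column of $B$ has at most three ones, and all entries of $b'$ lie in $\{0,1,2\}$.

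Divide the rows of $B$ into consecutive blocks $R_1,\dots,R_{2k}$ of size $L$. Within each block, give the rows $r$ the values $\beta_r=4^L,4^{L+1},\dots,4^{2L-1}$ in order.

Divide the columns of $A$ into $k$ blocks of size $L$. Let $Q_j$ consist of the $2L$ columns of $B$ that come from the $j$th block. Give the columns $\lambda\in Q_j$ the values $\alpha_\lambda=1,2,\dots,2^{2L-1}$. The two copies of a column of $A$ have the same sum $\sum_rB_{r\lambda}\beta_r$.

**The network.** The nodes are the pairs $(i,j)$ with $0\le i\le2k$ and $1\le j\le k$. There are two kinds of arcs.

- Each $\lambda\in Q_j$ has its own directed cycle $(0,j),(1,j),\dots,(2k,j),(0,j)$. Its arc leaving $(i,j)$ has capacity
$$\alpha_\lambda+\sum_{r\in R_{i+1}\cup\dots\cup R_{2k}}B_{r\lambda}\beta_r.$$
- For $i\ge1$, $j<k$ and $r\in R_i$, there are three *horizontal* arcs of capacity $\beta_r$ from $(i,j)$ to $(i,j+1)$.

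Define
$$\delta(0,j)=-\frac12\sum_{\lambda\in Q_j}\sum_rB_{r\lambda}\beta_r,\qquad \delta(i,k)=\sum_{r\in R_i}b'_r\beta_r\quad(i\ge1),$$
and let $\delta=0$ at the other nodes. These numbers are multiples of $4^L$, and they sum to zero.

For a set $F$ of arcs, let $\mathrm{net}_F(v)$ be the capacity of $F$ entering $v$ minus the capacity of $F$ leaving $v$. We claim that an exact cover exists if and only if some $F$ satisfies
$$\mathrm{net}_F(v)\ge\delta(v)\quad\text{for all nodes }v.\tag{1}$$

Given a solution $z=(x,\mathbf 1-x)$, take the cycles of the columns with $z_\lambda=1$. For $r\in R_i$, also take $\sum_{\lambda\in Q_1\cup\dots\cup Q_j}B_{r\lambda}z_\lambda$ of its three arcs from $(i,j)$ to $(i,j+1)$. Then (1) holds with equality. At $(0,j)$, this is because exactly one copy of each column is chosen. At the other nodes, a chosen cycle $\lambda$ leaves the amount $\sum_{r\in R_i}B_{r\lambda}\beta_r$ at $(i,j)$, and the horizontal arcs carry it to $(i,k)$.

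Conversely, suppose that (1) holds. Both sides sum to zero over all nodes, so every inequality is an equality. Reduce the equality at a node modulo $4^L$. The values $\alpha_\lambda$ of the entering cycle arcs in $F$ then have the same sum as those of the leaving ones, since both sums lie in $[0,4^L)$. By uniqueness of binary expansions, the same columns enter and leave. Hence $F$ contains each cycle entirely or not at all. Let $z$ indicate the cycles in $F$.

Now fix $i\ge1$ and add the equalities at $(i,1),\dots,(i,k)$. The horizontal arcs cancel, leaving
$$\sum_{r\in R_i}(Bz)_r\beta_r=\sum_{r\in R_i}b'_r\beta_r.$$
All coefficients lie in $\{0,1,2,3\}$, so uniqueness of base-4 expansions gives $Bz=b'$. This proves the claim.

**The game.** Each capacity is at most $16^L$, and each node meets at most $10L$ arcs. Thus $K=10L\cdot16^L$ bounds the total capacity at a node. It also bounds $|\delta(v)|$.

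The agents are the nodes and the arcs. Join each arc to its two ends by edges whose weight is its capacity. Join any two adjacent nodes by an edge of weight $-(2K+1)$. Arcs have demand 0. A node $v$ has demand $\delta(v)+\mathrm{out}(v)\in[-K,2K]$, where $\mathrm{out}(v)$ is the total capacity leaving $v$.

Given $F$ satisfying (1), form one coalition per node. Put each arc of $F$ with its head and every other arc with its tail. Node $v$ gets utility $\mathrm{net}_F(v)+\mathrm{out}(v)$, so the partition is feasible.

Conversely, adjacent nodes are separated in every feasible partition, since otherwise their utilities are below $-K$. Let $F$ consist of the arcs that are with their heads. These arcs are not with their tails, so $v$ has utility at most $\mathrm{net}_F(v)+\mathrm{out}(v)$. This gives (1).

Finally, remove the demands with $t=2K+1$. The graph is a cylindrical grid, with paths of length two drawn beside its edges and with pendant paths. It is therefore planar. It has at most $3(1+5L)(2k+1)k\le54Lk^2$ vertices. For a path decomposition, keep the node rows $0$, $i$ and $i+1$ in a bag, and process the remaining agents at most three at a time. The weighted degree is at most $K+4t+(t+K)=12K+5\le2^{5L+6}$. ∎

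**Theorem 1.** *Let $\omega$ be regular, with $2^{11}\le\omega(n)\le2^n$ for large $n$. Under ETH, symmetric Max Egalitarian on $n$-vertex planar graphs with $W\le\omega(n)$ cannot be solved in time $2^{o(\sqrt{n\log\omega(n)})}$.*

*Proof.* Put $L(n)=\lceil\log\omega(n)/300\rceil$, so that $2^{5L(n)+6}\le\omega(n)$. Given an Exact Cover instance of large size $M$, choose the least $n$ with $nL(n)\ge216M^2$. Minimality and regularity give $n\log\omega(n)=O(M^2)$.

Apply Lemma 1 with $L=L(n)\le n/300+1$. For large $n$, the number of agents is at most
$$54L(M/L+1)^2\le108M^2/L+108L\le n.$$
Extend one pendant path by edges of weight $t$ until there are exactly $n$ agents. This preserves the answer and the bound on $W$. The supposed algorithm now solves Exact Cover in time $2^{o(M)}$, contradicting Proposition 3. ∎

We next show that neither factor of $(\mathrm{tw}\,W)^{O(\mathrm{tw})}$ can be improved, even for pathwidth.

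**Theorem 2.** *Under ETH, symmetric Max Egalitarian on planar graphs cannot be solved in time $W^{o(\mathrm{pw})}n^{f(\mathrm{pw})}$ for any function $f$.*

*Proof.* Fix a constant $k_0$ and apply Lemma 1 with $L=\lceil M/k_0\rceil$. Then $\mathrm{pw}\le3k_0+2$, $n=O(M)$ and $W\le2^{5M/k_0+11}$. For sufficiently large $k_0$, the running time would be $2^{\varepsilon M/2}M^{O(1)}$, contradicting Proposition 3. ∎

**Theorem 3.** *Under ETH, symmetric Max Egalitarian cannot be solved in time $\mathrm{pw}^{o(\mathrm{pw})}n^{O(1)}$, even when $W$ is bounded by an absolute constant.*

*Proof.* We reduce from $k\times k$ Permutation Clique. Take paths $X_1,\dots,X_k,Y_1,\dots,Y_k$ with edges of weight 3. Each path has one vertex for every gadget below, and each gadget uses only its own vertices of the paths. A path vertex with $s$ neighbours on its path has demand $3s-1$.

A *barrier* is an edge of weight $-10$. To give two agents a *helper*, we put a barrier between them and join both, with weight 2, to a new agent of demand 0. The gadgets are as follows.

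1. For any two paths $X_i,X_j$, and for any two paths $Y_a,Y_b$, put a barrier between them.
2. For each $(i,a)$, in lexicographic order, add an agent $s_{i,a}$ of demand 2, joined to $X_i$ and $Y_a$ with weight 1. For $a<k$, give $s_{i,a}$ and $s_{i,a+1}$ a helper.
3. For each nonadjacent pair $(i,a),(j,b)$ with $i\ne j$ and $a\ne b$, add agents $p,p'$ of demand 1 and give them a helper. Join $p$ to $X_i$ with weight 1 and to $Y_a$ with weight $-1$. Join $p'$ to $X_j$ and $Y_b$ in the same way.

Given a clique with permutation $\pi$, form the coalitions $X_i\cup Y_{\pi(i)}\cup\{s_{i,\pi(i)}\}$. Pair every other $s_{i,a}$ with its helper in the direction of $s_{i,\pi(i)}$. In a gadget of type 3, we may assume by symmetry that $\pi(i)\ne a$. Put $p$ with $X_i$ and pair $p'$ with the helper. This partition is feasible.

Conversely, consider a feasible partition. The positive weights at any agent sum to at most 7, so every barrier separates its ends. The demands of the path vertices keep each path in one coalition. A helper serves at most one agent, so for each $i$ some $s_{i,a}$ has no helper in its coalition. This forces $X_i$ and $Y_a$ together, and we put $\pi(i)=a$. By the gadgets of type 1, $\pi$ is a permutation. In a gadget of type 3, one of $p,p'$ has no helper, so $\pi(i)\ne a$ or $\pi(j)\ne b$. Thus $\pi$ gives a clique.

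After the demands are removed, $W=O(1)$ and $n=O(k^5)$. Bags covering two consecutive gadgets and their path vertices give pathwidth $O(k)$. ∎

The following algorithm matches Theorem 1. It uses the fact that few agents in a sparse graph can have many possible utilities.

**Theorem 4.** *On every minor-free class, Max Egalitarian can be solved in time $2^{O(\sqrt{n\log W})}$, also for asymmetric games.*

*Proof.* Put $\ell=\lceil\log(2W+1)\rceil$ and $c(v)=1+\min\{d(v),\ell\}$. Then
$$\sum_vc(v)^2\le(1+\ell)(n+2m)=O(n\log W).$$
Proposition 2 gives a tree decomposition with bags of cost $O(\sqrt{n\log W})$. Make it nice, using only subsets of the original bags and an empty root bag.

By Proposition 1 and binary search, it suffices to decide whether the classes of some $q$-colouring give every agent utility at least $t$. For each agent $v$ of a bag, a state stores its colour and the total weight $\sigma(v)$ from $v$ to forgotten agents of that colour. We compute the reachable states from the leaves upward.

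- **Introduce $v$.** Choose a colour and set $\sigma(v)=0$.
- **Forget $v$.** Require that $\sigma(v)$, plus the weight from $v$ to bag agents of its colour, is at least $t$. Add $w_{uv}$ to $\sigma(u)$ for each such agent $u$.
- **Join.** Combine two states with the same colouring by adding their values $\sigma$.

The value $\sigma(v)$ is a subset sum of $d(v)$ weights and lies in $[-W,W]$, so it has at most $2^{c(v)}$ possibilities. A bag $X$ therefore has at most $(2q)^{c(X)}$ states. Each step takes time polynomial in this number. ∎

## 5 Max Envy-free

A single agent can impose a condition on all other coalitions through envy. We describe such conditions by systems of inequalities.

A *system* consists of *items* and *constraints*. A constraint $h$ has an integer coefficient $a_h(f)$ for each item $f$, and an integer bound $b_h\ge0$. A *solution* is a partition of the items such that
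$$\sum_{f\in P}a_h(f)\le b_h\quad\text{for every part $P$ and every constraint $h$}.$$
The pairs $(h,f)$ with $a_h(f)\ne0$ are *incidences*, and they are the edges of the *incidence graph*. We assume that there is at least one.

Put $T=1+\max|a_h(f)|$. The *game of the system* is symmetric. It has an agent for each item and each constraint, together with the following.

- Each item $f$ has a pendant neighbour, joined with weight $2T$.
- Each constraint $h$ has a pendant neighbour, joined with weight $T+b_h$.
- Each incidence $(h,f)$ gives an edge $hf$ of weight $T+a_h(f)$. It also gives a *guard*, joined to $f$ with weight 1 and to $h$ with weight $-T$.
- For each incidence there is a separate component consisting of one edge of weight $-T$.

Let $\sigma$ be the total weight of the pendant edges of the first two kinds and of the guard–item edges. If the incidence graph is planar, so is the game. If there is only one constraint, the game is on a cactus graph.

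**Lemma 2.** *A system has a solution if and only if its game has an envy-free partition of welfare at least $2\sigma$. This remains true if isolated agents are added.*

*Proof.* Given a solution, put the pendant neighbour and the guards of each item into its part. Pair each constraint with its pendant neighbour, and leave everyone else alone. The welfare is $2\sigma$.

An item has utility at least $2T$. Any other coalition contains at most one of its neighbours, worth less than $2T$. A constraint $h$ has utility $T+b_h$. It values any other coalition at most $b_h$, and removing one member adds at most $T$. All remaining agents have their largest possible utility. Thus there is no envy.

Conversely, take an envy-free partition of welfare at least $2\sigma$. The partition with a single coalition has welfare $2\sigma+2\sum_{(h,f)}(a_h(f)-T)<2\sigma$, so there are at least two coalitions.

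Consider an incidence $(h,f)$ with guard $g$. If $g$ were with $h$, its utility would be negative, and it would envy every agent outside its coalition. So $g$ is not with $h$. If $f$ were with $h$, then $g$ would have utility 0 and would envy $h$. So $f$ is not with $h$ either.

The welfare bound now forces every edge counted in $\sigma$ to lie inside a coalition. In particular, $h$ has utility $T+b_h$. Let $C$ be a coalition containing an item incident with $h$. By replacing the guard of that incidence, $h$ would get $T+\sum_{f\in C}a_h(f)$. Hence the sum is at most $b_h$. For any other coalition the sum is 0. The coalitions therefore induce a solution. ∎

**Theorem 5.** *Symmetric Max Envy-free is strongly NP-hard on cactus graphs. Under ETH, it cannot be solved in time $2^{o(n)}$ on cactus graphs, even with polynomially bounded weights.*

*Proof.* We first express Exact Cover as the problem of filling bins exactly, in the manner of [7, 13]. Number the sets $S$ and the pairs $(r,S)$ with $r\in S$ by distinct integers in $[J]$, where $J\le4M$. Put $Q=4J^4+1$ and
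$$\varphi(i)=16\,(Q^4+i^4Q^3+i^3Q^2+i^2Q+i).$$

Each pair $(r,S)$ gives a *small* piece of size $\varphi(r,S)$ and a *large* piece of size $\varphi(r,S)+1$. Each set $S$ gives pieces of sizes $\varphi(S)$ and $\varphi(S)+|S|$. The bins are as follows.

- An element $r$ that lies in $d$ sets has a bin of size $\sum_{S\ni r}\varphi(r,S)+d-1$.
- A set $S$ has a bin of size $\sum_{r\in S}\varphi(r,S)+\varphi(S)+|S|$.
- A last bin has size $\sum_S\varphi(S)+|U|$, so that the bins and the pieces have the same total size.

Each bin except the last is smaller than $80Q^4$, so it holds at most four pieces. Adding four pieces causes no carry between the residue modulo 16 and the base-$Q$ digits of the quotient, or among those digits. The bin size thus determines the number of pieces and the first four power sums of their indices. By Newton's identities, it determines the indices.

Consequently, in an exact filling, the two pieces of $(r,S)$ are divided between the bins of $r$ and $S$. The bin of $r$ receives exactly one small piece. The bin of $S$ receives all or none of the large pieces of its pairs. The sets that receive all of them form an exact cover. Conversely, an exact cover fills these bins in the same way, and the remaining pieces fill the last bin.

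Now form a system with one constraint, of bound 1. A piece of size $s$ is an item with coefficient $-s$, and a bin of size $s$ is an item with coefficient $s+1$. The coefficients sum to the number of bins, and a part without a bin has negative sum. A partition is therefore a solution exactly when every part has one bin and sum 1, that is, when it is an exact filling. Lemma 2 gives a game on a cactus graph with $O(M)$ agents and polynomial weights. ∎

For small weights, we need a way to cross many wires with few agents. The *label* of an item in a partition is the part that contains it.

**Lemma 3.** *Let distinct items $f_1,\dots,f_s,f'_1,\dots,f'_s$, called terminals, lie in any order on the boundary of a disc. Let $[s]$ be coloured with a constant number of colours. In polynomial time, one can draw a system in the disc without crossings so that a labelling of the terminals extends to a solution exactly when:*

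1. *$f_i$ and $f'_i$ have the same label for each $i$; and*
2. *$f_i$ and $f_j$ have different labels whenever $i\ne j$ have the same colour.*

*The system has $O(s\log^3(2s))$ items and constraints. Its coefficients have absolute value at most 3, and its bounds are at most 1. Each constraint involves $O(s)$ items, and each item occurs in at most two constraints.*

*Proof.* A *bundle* is a possibly empty set of items. We identify it with the function that counts its items of each label. A bundle $A$ is *plain* if $A\le1$. If a constraint has bound 0 and its coefficients sum to zero, then it holds with equality on every part of a solution. Each of the following gates is therefore a single constraint.

- **Union:** $A+B=C$, where $|C|=|A|+|B|$.
- **Comparison:** $A=B$, where $|A|=|B|$.
- **Crossing:** $A+2B=A'+2B'$, where $|A'|=|A|$ and $|B'|=|B|$. If $A$ is plain, then $B'\le B$ by integrality. Equal sizes give $B'=B$, and then $A'=A$.
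- **Copy:** $3A=A'+2A''$, where all three sizes are equal. If $A$ is plain, then $A''\le A$. If $A'$ is plain, then $A'\le A$. In either case, equal sizes give $A'=A''=A$.

A *test* is a copy gate together with the constraint $A'\le1$. It checks that $A$ is plain and passes it on as $A''$. Each gate is one vertex of the incidence graph. A bundle between two gates is drawn as parallel paths of length two.

For each colour $\gamma$, let $I_\gamma$ consist of the terminals $f_i$ with $i$ of colour $\gamma$. Let $I_{\gamma,p}$ consist of those for which bit $p$ of $i$ is 1. Define $I'_\gamma$ and $I'_{\gamma,p}$ in the same way from the $f'_i$. This gives $D=O(\log(2s))$ sets of terminals.

Draw a balanced binary tree in the disc with the terminals as its leaves. For each of the $D$ sets, each tree node produces a bundle that represents the members of the set below that node.

- At a leaf, use copy gates for the sets that contain the terminal, and empty bundles for the others.
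- At an inner node, use at most $D^2$ crossing gates to bring corresponding bundles of the two children next to each other. Take their unions, and test each union.
- Above the root, use at most $D^2$ further crossing gates to bring each unprimed bundle next to its primed counterpart, and compare them.

A node with $u$ leaves below it uses $O(D^2u)$ items and constraints. The total is $O(s\log^3(2s))$.

If conditions 1 and 2 hold, giving every bundle its intended labels yields a solution. Conversely, in any solution, induction from the leaves shows that every bundle is plain and has its intended labels. Plainness of $I_\gamma$ is condition 2. The comparison of $I_\gamma$ with $I'_\gamma$ shows that each $f_i$ shares its label with exactly one $f'_j$ of the same colour. The other comparisons show that $i$ and $j$ have the same bits. This is condition 1. ∎

**Theorem 6.** *There is a constant $c$ with the following property. Let $\omega$ be regular, with $c\le\omega(n)\le n/\log^3n$ for large $n$. Under ETH, symmetric Max Envy-free on planar graphs with $W\le\omega(n)$ cannot be solved in time*
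$$2^{o\left(\sqrt{n\,\omega(n)/\log^3\omega(n)}\right)},$$
*even if all weights have absolute value at most 8. In particular, under ETH it cannot be solved in time $2^{o(n/\log^3n)}$ on planar graphs with such weights.*

*Proof.* Given an Exact Cover instance, take its elements and sets as items. Writing constraints as linear forms in the items, impose
$$r-\sum_{S\ni r}S\le0,\qquad\sum_{S\ni r}S\le1,\qquad S+r-r'\le1.$$
The first two constraints are imposed for each element $r$. The third is imposed for each set $S$ and all distinct $r,r'\in S$.

An exact cover gives a *canonical* solution: each chosen set forms a part with its elements, and every other set is alone. Conversely, in any solution, choose the sets that share a part with one of their elements. By the third constraint, each chosen set shares a part with all its elements. The chosen sets cover $U$ by the first constraint and are disjoint by the second.

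The incidence graph has bounded degree. We can therefore colour the incidences greedily with $O(1)$ colours, so that two incidences get different colours whenever both of their items lie in $\{S\}\cup S$ for some $S$. In a canonical solution, incidences of the same colour have items with different labels.

Give each of the $O(M)$ incidences its own column and its own row in a square grid. Keep the columns of each item consecutive, and likewise the rows of each constraint. Place the items above the grid and the constraints to its right. Draw each incidence as a wire that runs down its column and then right along its row. All crossings lie inside the grid.

Cut the grid into cells of side at most $L$. Each cell is traversed by at most $2L$ wires, each of them once. Put a new item wherever a wire crosses the side of a cell. On each wire, connect the original item to the first new item by a comparison gate, and let the constraint use the last new item in place of the original. Replace the inside of each cell by the system of Lemma 3.

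Every solution of the new system has a constant label along each wire, so it yields a solution of the old system. Conversely, every canonical solution extends to the new system. The new incidence graph is planar and has maximum degree $O(L)$. In Lemma 2 we have $T\le4$, so all weights have absolute value at most 8. For some constant $c_0\ge1$, the game has $W\le c_0L$ and at most
$$c_0\,(M^2/L+L)\log^3(2L)\tag{2}$$
agents.

Put $c=2c_0$ and $L(n)=\lfloor\omega(n)/c\rfloor$. Among the $n$ large enough for the hypotheses to hold, choose the least with $nL(n)\ge2c_0M^2\log^3(2L(n))$, and use $L=L(n)$. Each of the two terms in (2) is at most $n/2$. Pad the game to $n$ agents with isolated agents. Minimality and regularity give $n\,\omega(n)/\log^3\omega(n)=O(M^2)$, so Proposition 3 applies.

For the last assertion, take $\omega(n)=\lfloor n/\lceil\log n\rceil^3\rfloor$. ∎

Finally, we show that Theorem 5 is tight and that the exponent in Theorem 6 is tight up to a factor polylogarithmic in $n$.

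**Theorem 7.** *On every minor-free class, Max Envy-free can be solved in time $2^{O(n)}$ and in time $2^{O(\sqrt{n\Delta}\log n)}$, also for asymmetric games.*

*Proof.* For the first bound, guess the set $F$ of edges inside coalitions, in $2^m=2^{O(n)}$ ways. This fixes all utilities. Call a set $C$ *admissible* if the edges of $F$ that meet $C$ are exactly the edges inside $C$, and no outside agent envies a member of $C$. Dynamic programming over subsets decides in time $3^n$ whether $V$ can be partitioned into admissible sets.

For the second bound, give each agent a tag, and let the agents with equal tags form a coalition. A tag is a number in $[n]$ or a triple $(v,i,s)\in V\times[n]\times[n]$. A triple $(v,i,s)$ may be used only within $N(v)$, and by either no agent or exactly $s$ agents. Every partition has a tagging that uses triples for precisely those coalitions that are contained in an open neighbourhood.

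Suppose that a coalition $C$ meets $N(u)$. Whether $u$ envies a member of $C$ depends only on the tags on $N[u]$ and on whether $C\subseteq N(u)$. For a triple, the latter can be read from $s$. For a number, we assume that $C\not\subseteq N(u)$. This assumption is correct for the tagging just described, and in any tagging it can only overestimate envy.

A coalition disjoint from $N[u]$ causes envy exactly when $u$ has negative utility. Hence, in an envy-free partition, either all utilities are nonnegative or every coalition meets $N[u_0]$ for some $u_0$. We try both cases. In the first, we require nonnegative utilities. In the second, we guess $u_0$ and the tags on $N[u_0]$, in $n^{O(\Delta)}$ ways, and allow no other tags. In both cases, every condition and every utility depends only on the tags in one closed neighbourhood.

Apply Proposition 2 with $c(v)=d(v)+1$, for which $\sum_vc(v)^2=O(n\Delta)$. Replace each bag $X$ by $N[X]$. This gives a tree decomposition of width $O(\sqrt{n\Delta})$ in which every closed neighbourhood lies in a bag. Dynamic programming over the tags of each bag maximizes the welfare in time $n^{O(\sqrt{n\Delta})}$. Since $\Delta\le\sqrt{n\Delta}$, this bound also covers the guesses. ∎
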